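# Sequential Testing with Signal Control and a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campbell, Gaitsgori and Groenewald solved the perpetual Wiener sequential testing problem in which the signal intensity is controlled at an arbitrary measurable cost. We extend their theorem to every finite horizon, with no further assumption on the cost. In the non-degenerate case the value function is the unique solution of a nonlinear Stefan problem. An optimal intensity minimizes the price of information once time is charged a shadow price, which evolves as a local martingale. We determine exactly when an optimal policy exists: a static minimum must be attained for *almost every* shadow price in an explicit interval, and for costs of quadratic growth an explicit integral may also have to diverge. This criterion neither implies nor is implied by the perpetual one. We also find the exact exponential rate at which the cost of the deadline vanishes.

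## 1. Introduction

An observer has until time $T$ to decide whether a hidden variable $\theta$ equals $0$ or $1$. Her evidence is the process
$$X(t)=\theta\int_0^t u(s)\,ds+W(t),$$
where $W$ is a Brownian motion independent of $\theta$ and the intensity $u(\cdot)$ is hers to choose. She stops at a time $\tau\le T$, announces a decision $d$, and wants to minimize
$$\mathbb E\Big[\mathfrak L(\theta,d)+\int_0^\tau\big(\varphi(u(s))+c\big)\,ds\Big].$$
Here $\mathfrak L$ is a loss function, $c>0$ is the cost of time, and $\varphi$ is the cost of control.

Campbell, Gaitsgori and Groenewald [3] solved this problem for $T=\infty$, assuming only that $\varphi$ is measurable. Their answer is governed by the first member, $\eta_0$, of the family
$$\eta_\lambda(u):=\frac{\varphi(u)+c+\lambda}{u^2},\qquad \lambda\ge0. \tag{1.1}$$
Apart from degenerate cases, an optimal policy exists if and only if $\eta_0$ has a minimizer, and that minimizer is then an optimal constant control. They leave the finite horizon as an open direction.

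We solve the finite-horizon problem for the same losses and the same costs. When the deadline matters and the running cost is nonnegative, the solution has three features.

* The value function $V(T,\pi)$ depends on the cost only through $M(\lambda)=\inf_u\eta_\lambda(u)$, and is the unique solution of a free-boundary problem.
* An optimal control minimizes $\eta_{\Lambda(t)}$ at time $t$. The shadow price $\Lambda$ is $-\partial_TV$ evaluated along the path, and it is a local martingale.
* An optimal policy exists if and only if $\eta_\lambda$ has a minimizer for Lebesgue-almost every $\lambda$ in an explicit interval, and an explicit integral test holds. The test decides whether the observer can do without an infinitely fast burst of observation at the deadline.

The existence criterion depends neither on the length of the horizon nor on the starting point in the continuation region. A deadline, however distant, can destroy an optimal policy, and it can also create one.

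Because $\varphi$ has no continuity, convexity or growth, the equation for $V$ may be both degenerate and singular, and compactness of relaxed controls does not decide existence. We construct $V$ by smooth approximation. Harnack's inequality then shows that the shadow price spends no time in null sets, and two barrier estimates describe it near the deadline.

Section 2 sets up the problem and Section 3 derives the variational inequality and some auxiliary facts. Section 4 states and proves the main theorem. Section 5 computes the cost of the deadline and gives examples.

### 1.1. Related work

The closest work is [3], whose solution we use as an input. It builds on the uncontrolled problems of Shiryaev [16] and Campbell and Zhang [5]. Ekström and Karatzas [7] obtain constant optimal controls for least-squares estimation, and we borrow their use of the clock $\int u^2dt$. Controlled observation also appears in Dalang and Shiryaev [6], in Harrison and Sunar [9], and in Moscarini and Smith [14], who treat discounting with a strictly convex cost. These problems have no deadline.

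Without control, Gapeev and Peskir [8] solved the finite-horizon Wiener test. Campbell and Engelund [2] give a finite-horizon free-boundary theory for smooth penalties and more general posterior martingales, and [4] studies a random deadline. In these papers the rate of information is exogenous.

Several ideas below come from other settings. The link between optimal stopping and the Stefan problem is classical [18]; see also [11]. Huesmann and Trevisan [10] relate volatility control at a power cost to the porous medium equation. The martingale property of $\Lambda$ is an analogue of the first-order condition of Backhoff-Veraguas and Beiglböck [1] for martingale transport. Regularization, energy estimates, retention of positivity and the pressure variable are standard devices for nonlinear diffusions [19]. To our knowledge the existence criterion has no counterpart in these works.

## 2. Model

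### 2.1. Reduction to the posterior probability

Let $\mathcal U\subseteq\mathbb R\setminus\{0\}$ be a non-empty Borel set, let $\varphi:\mathcal U\to\mathbb R$ be Borel, and write $\zeta:=\varphi+c$. As shown in [3, Section 2], the posterior probability $\Pi$ of $\{\theta=1\}$ satisfies
$$d\Pi(t)=u(t)\,\Pi(t)(1-\Pi(t))\,dB(t),\qquad \Pi(0)=\pi, \tag{2.1}$$
for a Brownian motion $B$. Optimizing over $d$ replaces the loss by a concave penalty $g(\Pi(\tau))$. Put
$$a(\pi):=\tfrac12\pi^2(1-\pi)^2,\qquad \mathcal Lf:=af''.$$
This is half the operator denoted by $\mathcal L$ in [3]. We keep the assumption made there.

**(A1)** The function $g$ is continuous, concave, symmetric about $1/2$, and vanishes at $0$ and $1$. Either (a) $g$ is a positive multiple of $\pi\wedge(1-\pi)$, or (b) $g\in C^2((0,1))$ and $\mathcal Lg$ is strictly decreasing on $(0,1/2)$.

Set $\bar m:=\infty$ in case (a) and $\bar m:=-\mathcal Lg(1/2)>0$ in case (b).

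### 2.2. Weak formulation with a deadline

Like [3], we use the weak formulation. A *policy* for $(T,\pi)\in(0,\infty)\times(0,1)$ consists of a filtered probability space with a Brownian motion $B$, a progressively measurable $\mathcal U$-valued process $u$, a stopping time $\tau\le T$ with $\mathbb E\int_0^\tau u^2dt<\infty$, and a solution of (2.1) on $[0,\tau]$. Its cost and the value function are
$$J:=\mathbb E\Big[g(\Pi(\tau))+\int_0^\tau\zeta(u(t))\,dt\Big],\qquad V(T,\pi):=\inf J.$$
The infimum is over the policies for which $J$ is defined.

In the *information clock* $\int u^2dt$, the log-odds of $\Pi$ is a Brownian motion with the bounded drift $\Pi-1/2$. In particular $\Pi$ stays in $(0,1)$ on $[0,\tau]$.

Below, $r$ denotes the remaining time, and a prime on a function of $(r,\pi)$ is a derivative in $\pi$. We write $Q:=(0,\infty)\times(0,1)$ and $\boldsymbol\pi=3.14\ldots$

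## 3. Preliminary Analysis

Define
$$M(\lambda):=\inf_{u\in\mathcal U}\eta_\lambda(u),\qquad M_0:=M(0),\qquad M_\infty:=\lim_{\lambda\to\infty}M(\lambda).$$
Throughout this section $M_0\ge0$, that is, $\zeta\ge0$.

Let $w=-\partial_rV\ge0$ be the marginal value of time. Dynamic programming suggests that $w+u^2\mathcal LV+\zeta(u)\ge0$ for all $u$, and that this is tight wherever time has value. Dividing by $u^2$ leads to
$$\mathcal LV+M(w)\ge0,\qquad \mathcal LV+M(w)=0\ \text{ on }\{w>0\}. \tag{3.1}$$
We read (3.1) for each fixed $r>0$ in the sense of distributions in $\pi$. The quantity $e=-\mathcal LV$ then satisfies $\partial_re=\mathcal Lw$. So (3.1) is a one-phase Stefan problem with temperature $w$ and enthalpy $e$.

We next recall the perpetual solution. Let $\Psi(\pi):=(1-2\pi)\ln\frac{\pi}{1-\pi}$. For $m>0$, let $\alpha(m)$ be the smallest solution of $g'=2m\Psi'$ in $(0,1/2]$, and put
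$$V_m:=\begin{cases}2m\big(\Psi-\Psi(\alpha(m))\big)+g(\alpha(m))&\text{on }(\alpha(m),1-\alpha(m)),\\ g&\text{elsewhere.}\end{cases}$$
Set $\alpha(0)=0$, $V_0=0$, $\alpha(\infty)=1/2$ and $V_\infty=g$. Let $\tau_\delta$ be the exit time of $\Pi$ from $(\delta,1-\delta)$.

**Proposition 3.1** ([3, Section 3 and Theorem 4.1]). *Without a deadline the value is $V_{M_0}$. It is approached by constant controls stopped at times $\tau_\delta$ with $\delta>0$. For a constant control $u$ and $\pi\in(\delta,1-\delta)$ one has $\mathbb E[u^2\tau_\delta]=2(\Psi(\pi)-\Psi(\delta))$.*

*For $0<m<\infty$, we have $\alpha(m)<1/2$ if and only if $m<\bar m$. In that case $V_m\in C^1((0,1))$, we have $V_m<g$ and $-\mathcal LV_m=m$ on $(\alpha(m),1-\alpha(m))$, and $-\mathcal Lg<m$ on $(0,\alpha(m))$.*

Our results are stated in terms of
$$\alpha_\infty:=\alpha(M_\infty),\qquad g_0:=V_{M_\infty},\qquad m^*:=M_\infty\wedge\bar m.$$
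Thus $g_0<g$ exactly on $(\alpha_\infty,1-\alpha_\infty)$, and this interval is non-empty if and only if $M_\infty<\bar m$. If $m^*<\infty$, then $-\mathcal Lg_0$ is a symmetric function, nondecreasing on $(0,1/2)$, with supremum $m^*$. If $m^*=\infty$, it is a point mass at $1/2$.

When $M_0<m^*$ we also put $\lambda^*:=\sup\{\lambda:M(\lambda)<m^*\}$ and, for $0\le\lambda<\lambda^*$,
$$\nu(\lambda):=\frac1{M'(\lambda+)},\qquad F(\lambda):=\int_0^\lambda\frac{ds}{m^*-M(s)}.$$
The function $F$ is used only when $m^*<\infty$.

**Lemma 3.2.** *The function $M$ is concave, nondecreasing and continuous on $[0,\infty)$. Moreover $M_\infty=\liminf_{|u|\to\infty}\eta_0(u)$, which is $\infty$ if $\mathcal U$ is bounded. If $u$ minimizes $\eta_\lambda$ and $\lambda>0$, then*
$$M'(\lambda+)\le u^{-2}\le M'(\lambda-). \tag{3.2}$$
*If $M_0<m^*$, then $\lambda^*>0$ and $M$ is strictly increasing on $[0,\lambda^*)$. The function $\nu$ is finite and nondecreasing there, and positive on $(0,\lambda^*)$. If also $m^*<\infty$, then $F$ is an increasing bijection from $[0,\lambda^*)$ to $[0,\infty)$.*

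*Proof.* The function $M$ is an infimum of affine functions with slopes $u^{-2}$. It is therefore concave, nondecreasing and upper semicontinuous, hence continuous, and (3.2) holds. The formula for $M_\infty$ follows from two facts: $\eta_\lambda-\eta_0\to0$ as $|u|\to\infty$, and $\eta_\lambda(u)\ge\lambda/R^2$ for $|u|\le R$.

By concavity, $M'(\lambda+)>0$ whenever $M(\lambda)<M_\infty$. This gives the claims about $M$ and $\nu$. Finally $F(\lambda^*-)=\infty$. If $\lambda^*=\infty$, the integrand is at least $1/m^*$. Otherwise $M$ is Lipschitz near $\lambda^*$ and $M(\lambda^*)=m^*$. ∎

The next lemma shows that the correct initial condition for (3.1) is $g_0$, which may be smaller than $g$.

**Lemma 3.3.** *(a) For each $\varepsilon>0$ there are $u\in\mathcal U$ and $\delta>0$ such that, from every initial belief $x$, the constant control $u$ stopped at $\tau_\delta\wedge\varepsilon$ costs at most $g_0(x)+\varepsilon$.*

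*(b) For all $\lambda\ge0$ and $T>0$, we have $V_{M(\lambda)}-\lambda T\le V(T,\cdot)\le g_0$. Moreover $V(T,\cdot)\to g_0$ uniformly as $T\downarrow0$, and $V(T,\cdot)\downarrow V_{M_0}$ as $T\uparrow\infty$.*

*Proof.* (a) If $g_0=g$, take $\delta=1/2$. Otherwise $M_\infty<\infty$. Take $\delta=\alpha_\infty$ if $M_\infty>0$, and take $\delta$ with $g(\delta)<\varepsilon/2$ if $M_\infty=0$. Only $x\in(\delta,1-\delta)$ needs attention. By Markov's inequality the cost is at most
$$g(\delta)+2\big(\Psi(x)-\Psi(\delta)\big)\Big(\eta_0(u)+\frac{g(1/2)}{\varepsilon u^2}\Big).$$
Now let $|u|\to\infty$ with $\eta_0(u)\to M_\infty$.

(b) The upper bound follows from (a). For the lower bound, use $\zeta(u)\ge M(\lambda)u^2-\lambda$ and apply Proposition 3.1 to the running cost $M(\lambda)u^2$.

Next, $V_m\to g_0$ uniformly as $m\uparrow M_\infty$. If $0<M_\infty<\infty$, this holds because comparing costs gives $V_m\ge(m/M_\infty)g_0$. If $M_\infty=\infty$, it holds because $g-V_m\le g(1/2)-g(\alpha(m))$ and $\alpha(m)\to1/2$. This gives the limit at $T=0$, which is trivial if $M_\infty=0$. For the limit at $T=\infty$, truncate the policies of Proposition 3.1 at time $T$. ∎

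**Lemma 3.4** (Comparison). *Let $I\subseteq[0,1]$ be a compact interval. Let $U_1,U_2$ be continuous on $[0,\infty)\times I$, with $w_i=-\partial_rU_i$ continuous and nonnegative in the interior. Suppose that $\mathcal LU_1+M(w_1)\ge0$, and that $\mathcal LU_2+M(w_2)\le0$ on $\{w_2>0\}$. If $U_1\le U_2$ for $r=0$ and for $\pi\in\partial I$, then $U_1\le U_2$.*

*Proof.* Otherwise, for some $R$ and small $\varepsilon>0$, the function $U_1-U_2-\varepsilon r+\varepsilon\pi^2$ attains its maximum over $[0,R]\times I$ at a point with $r>0$ and $\pi\notin\partial I$. At that point $w_2\ge w_1+\varepsilon$. Nearby, therefore, $\mathcal L(U_1-U_2)\ge M(w_2)-M(w_1)\ge0$. So the function is strictly convex in $\pi$ near its maximum, which is impossible. ∎

We shall use three classical results, all in one space dimension.

**(S1)** [17, Exercise 7.3.3] If $\sigma(t,x)$ is Borel and lies between two positive constants, then $dZ=\sigma(t,Z)\,dB$ has a weak solution, unique in law. By localization, the law of a solution up to its exit from an open set of space-time depends only on the values of $\sigma$ in that set.

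**(S2)** [12, Section 2.2 and Theorem 2.10.1] Let $dZ=\sigma_t\,dB$, where $\sigma$ is progressively measurable and $|\sigma|$ lies between two positive constants until $(t,Z)$ leaves a bounded domain. Until then, $(t,Z)$ spends zero time in any Lebesgue-null set. Itô's formula holds up to that time for any $f$ such that, near the closure of the domain, $f$ and $f_x$ are continuous and $f_t,f_{xx}\in L^2$.

**(S3)** [15] Solutions of $\partial_rz=(bz')'$, with $b$ between two positive constants, satisfy interior Hölder estimates in terms of their $L^2$ norm. Nonnegative solutions satisfy the parabolic Harnack inequality. The constants depend on $b$ only through its bounds.

## 4. Main Results

**Theorem 4.1.** *Let $g$ satisfy (A1), let $\varphi$ be any Borel function, and let $(T,\pi)\in Q$.*

**(1)** *Suppose that $0\le M_0<m^*$.*

*(a) The function $V$ extends continuously to $[0,\infty)\times[0,1]$. It is the unique continuous function there that equals $g_0$ at $r=0$, vanishes at $\pi\in\{0,1\}$, has $w=-\partial_rV$ continuous and nonnegative on $Q$, and satisfies (3.1). The continuation region in $Q$ is*
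$$\mathcal C:=\{V<g\}=\{w>0\}=\{A(r)<\pi<1-A(r)\},$$
*where $A(r)<1/2$ is nonincreasing and tends to $\alpha(M_0)$ as $r\to\infty$.*

*(b) Put $\Lambda(t):=w(T-t,\Pi(t))$, and let $\tau^*\le T$ be the exit time of $(T-t,\Pi(t))$ from $\mathcal C$. A policy is optimal if and only if, almost surely,*
$$\tau=\tau^*,\qquad u(t)\text{ minimizes }\eta_{\Lambda(t)}\text{ for a.e. }t<\tau,\qquad \Pi(\tau)\notin(\alpha_\infty,1-\alpha_\infty). \tag{4.1}$$
*Under an optimal policy, $u^2=\nu(\Lambda)$ a.e. and $\Lambda$ is a local martingale on $[0,\tau^*)$. All optimal policies give $(\Pi(\cdot\wedge\tau),\tau)$ the same law.*

*(c) For $(T,\pi)\in\mathcal C$, an optimal policy exists if and only if both of the following hold.*

> **(E1)** *The function $\eta_\lambda$ attains its infimum over $\mathcal U$ for Lebesgue-almost every $\lambda\in(0,\lambda^*)$.*
>
> **(E2)** *Either $M_\infty\ge\bar m$, or $\displaystyle\int_1^\infty\frac{\nu(F^{-1}(y))}{y^2}\,dy=\infty$.*

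**(2)** *Suppose that $M_0\ge0$ and $M_0\ge m^*$. Then $V(T,\cdot)=V_{M_0}$. If $V_{M_0}(\pi)<g(\pi)$, an optimal policy exists if and only if $M_0>0$ and the set of minimizers of $\eta_0$ is unbounded.*

**(3)** *Suppose that $M_0<0$, and put $\hat c:=-\inf\zeta>0$. If $\hat c=\infty$, then $V\equiv-\infty$. Otherwise $V(T,\pi)=\widetilde V(T,\pi)-\hat cT$, where $\widetilde V$ is the value of the problem with $c+\hat c$ in place of $c$. That problem falls under (1) or (2). A policy is optimal if and only if it is optimal for that problem and $\tau=T$ almost surely.*

**Remark 4.2.** Condition (E2) holds if $\mathcal U$ is bounded or $\varphi(u)/u^2\to\infty$, since then $M_\infty=\infty$. It also holds if $\lambda^*=\infty$. Indeed, convergence of the integral forces $\nu=o(F)$, by monotonicity. The positive function $(m^*-M)F$ would then have derivative $1-F/\nu\to-\infty$ on a half-line. So (E2) can fail only if $M$ reaches $M_\infty$ at a finite $\lambda$. Section 5.3 shows that both outcomes occur in that case.

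The proof begins with the construction of a candidate $U$ for the value function. Until we have shown that $U=V$, the symbols $w$, $\mathcal C$, $A$, $\Lambda$ and $\tau^*$ refer to $U$.

**Proposition 4.3.** *Let $0\le M_0<m^*$. There is a continuous function $U$ on $[0,\infty)\times[0,1]$, with $U(0,\cdot)=g_0$ and $V\le U\le g_0$ on $Q$, such that $w=-\partial_rU$ is continuous on $Q$ and the following hold.*

*(a) $U$ is concave in $\pi$ and satisfies (3.1).*

*(b) $w(r,\cdot)$ is symmetric and nondecreasing on $(0,1/2]$, and $w(r,\pi)\to0$ as $\pi\downarrow0$, uniformly in $r$. Also $0\le w<\lambda^*$ and $w\le C/r$. If $m^*<\infty$, then $F(w)\le C(1+1/r)$.*

*(c) $\{U<g\}=\{w>0\}=\{A(r)<\pi<1-A(r)\}$ in $Q$, with $A<1/2$ nonincreasing.*

*(d) As $r\downarrow0$, we have $w(r,\pi)\to\lambda^*$ for $\pi=1/2$ and for every $\pi\in(\alpha_\infty,1-\alpha_\infty)$.*

*Proof.* **Step 1: approximation.** Choose $u_i\in\mathcal U$ so that the points $(u_i^2,\zeta(u_i))$ are dense in $\{(u^2,\zeta(u)):u\in\mathcal U\}$. For $m\ge0$ let
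$$\tilde\beta_n(m):=\max\big\{vm-\ell:\ (v,\ell)=(1/n,0)\text{ or }(u_i^2,\zeta(u_i)),\ i\le n\big\}.$$
Extend $\tilde\beta_n$ linearly to $m<0$ and mollify it with a narrow even kernel. This gives a smooth convex $\beta_n$ with $\beta_n(0)=0$, $|\beta_n-\tilde\beta_n|\le1/n$, and slope between two positive constants. Put $M_n:=\beta_n^{-1}$ and $\nu_n:=1/M_n'$.

We claim that $M_n(\lambda)\to M(\lambda)$ for $\lambda>0$. If $0\le m<M(\lambda)$, then $m\le M(\lambda')$ for some $\lambda'<\lambda$. Hence $mu^2-\zeta(u)\le\lambda'$ on $\mathcal U$, and $\beta_n(m)<\lambda$ for large $n$. If $m>M(\lambda)$, then $mu_i^2-\zeta(u_i)>\lambda$ for some $i$, and $\beta_n(m)>\lambda$ for large $n$. This proves the claim.

Since these functions are concave and nondecreasing, we obtain:

* $M_n\to M$ locally uniformly on $(0,\infty)$, and $\limsup M_n(\lambda_n)\le M_0$ if $\lambda_n\to0$;
* the nondecreasing functions $\nu_n$ lie between positive constants on compact subsets of $(0,\lambda^*)$;
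* $\limsup\nu_n(\lambda_n)\le\nu(\lambda)$ if $\lambda_n\to\lambda\in(0,\lambda^*)$.

Let $I_n=[1/n,1-1/n]$. Cut off and mollify $-\mathcal Lg_0$ with a symmetric unimodal kernel. This yields a smooth symmetric function $e_n^0$ with values in $[0,m^*]$, compactly supported inside $I_n$ and nondecreasing on the left half. We can arrange that the solution of $-\mathcal Lg_n=e_n^0$ with $g_n=g_0$ on $\partial I_n$ satisfies $|g_n-g_0|\le1/n$.

The uniformly parabolic problem
$$\partial_re_n=\mathcal L\beta_n(e_n),\qquad e_n(0,\cdot)=e_n^0,\qquad e_n=0\text{ on }\partial I_n,$$
has a unique smooth solution [13, Chapter V, Theorem 6.1]. Put $w_n:=\beta_n(e_n)$, $b_n:=a\,\nu_n(w_n)$ and $U_n(r,\cdot):=g_n-\int_0^rw_n\,ds$. Then
$$-\mathcal LU_n=e_n=M_n(w_n),\qquad \partial_rw_n=b_nw_n'',\qquad \partial_rw_n'=(b_nw_n'')'. \tag{4.2}$$
By the maximum principle $0\le e_n\le m^*$, and by uniqueness $w_n$ is symmetric. On the left half of $I_n$, the function $w_n'$ has nonnegative initial and boundary values, so $w_n'\ge0$ there. Finally, $U_n$ is concave in $\pi$, and hence $0\le U_n\le K:=g(1/2)+1$.

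**Step 2: pointwise bounds.** At its maximum point $1/2$, the function $w_n$ is nonincreasing in $r$. Therefore
$$r\,w_n(r,\cdot)\le\int_0^rw_n(s,1/2)\,ds\le K. \tag{4.3}$$
For $1/n<p<1/2$, the monotonicity of $e_n$ gives
$$K\ge U_n(r,1/2)-U_n(r,p)\ge e_n(r,p)\int_p^{1/2}\frac{x-p}{a(x)}\,dx.$$
The integral diverges as $p\downarrow0$, and $M>0$ on $(0,\lambda^*)$. So for each $\lambda_1\in(0,\lambda^*)$ there is $p>0$ such that
$$w_n(r,p)\le\lambda_1\quad\text{for all $r$ and all large $n$.} \tag{4.4}$$

Suppose that $m^*<\infty$. Let $F_n(\lambda):=\int_0^\lambda(m^*+1/n-M_n(s))^{-1}ds$, so that $F_n\to F$ locally uniformly on $[0,\lambda^*)$. Since $F_n''=M_n'(F_n')^2$, the pressure $f_n:=F_n(w_n)$ satisfies
$$\partial_rf_n=a\big(\nu_n(w_n)f_n''-(f_n')^2\big). \tag{4.5}$$
Fix $\lambda_1$ and $p$ as in (4.4), and put $K_1=F(\lambda_1)+1$. Choose $L>0$ with $a(p)L^2>1+L/2$, and consider
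$$G:=r(f_n-K_1)-L(\pi-p)\quad\text{on }[0,\infty)\times[p,1/2].$$
For large $n$, we have $G\le0$ at $r=0$ and at $\pi=p$. Also $G'=-L<0$ at $\pi=1/2$. So if $G$ ever reaches the level $1$, it first does so at an interior point. There $f_n'=L/r$ and $f_n''\le0$, whence
$$0\le r\,\partial_rG=r(f_n-K_1)+r^2\partial_rf_n\le1+L/2-a(p)L^2<0.$$
This contradiction shows that $G<1$, and so
$$F_n(w_n)\le C(1+1/r). \tag{4.6}$$

Use (4.6) if $m^*<\infty$, and (4.3) if $m^*=\infty$. In both cases, for each $r_0>0$ there is $\lambda_0<\lambda^*$ such that $w_n\le\lambda_0$ for $r\ge r_0$ and large $n$. In particular $w_n$, $e_n$ and $b_n$ are uniformly bounded for $r\ge r_0$.

**Step 3: compactness.** Let $\chi\in C_c^\infty((0,1))$ and $\Phi_n(m)=\int_0^m\beta_n$. Integration by parts in $\pi$ gives
$$\frac d{dr}\int\frac{\chi^2\Phi_n(e_n)}a=-\int\chi^2(w_n')^2+\frac12\int(\chi^2)''w_n^2,$$
$$\frac d{dr}\int\chi^2(w_n')^2\le-\int\chi^2b_n(w_n'')^2+4\int(\chi')^2b_n(w_n')^2.$$
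The first relation bounds $w_n'$ in $L^2_{\rm loc}(Q)$. Integrate the second from an earlier time at which $\int\chi^2(w_n')^2$ does not exceed its time average. On each compact rectangle in $Q$ we obtain
$$\sup_r\int(w_n')^2\,d\pi+\iint b_n(w_n'')^2\,d\pi\,dr\le C. \tag{4.7}$$
Thus the $w_n$ are locally equicontinuous in $\pi$.

They are also locally equicontinuous in $r$. If not, then along a subsequence there are $r_n,s_n\to r>0$ such that $w_n(r_n,\cdot)\to h_1$ and $w_n(s_n,\cdot)\to h_2$ locally uniformly, with $h_1>h_2$ on some interval. Both limits are below $\lambda^*$, so $M(h_1)>M(h_2)$ there. For a nonzero $\chi\ge0$ supported in that interval, Fatou's lemma gives
$$\liminf_n\int\frac\chi a\,\big(e_n(r_n,\cdot)-e_n(s_n,\cdot)\big)\,d\pi>0.$$
But this integral equals $\int_{s_n}^{r_n}\!\int\chi''w_n\,d\pi\,dr$, which tends to $0$.

The functions $U_n(1,\cdot)$ are concave and bounded. So along a subsequence $w_n\to w$ and $U_n\to U$ locally uniformly on $Q$, with $\partial_rU=-w$ and $U\le g_0$. Passing to the limit in (4.2) gives (a), and Step 2 gives (b).

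**Step 4: $V\le U$.** At each $(r,\pi)$, select the first pair $(v,\ell)$ that attains the maximum defining $\tilde\beta_n(e_n(r,\pi))$. By (S1), we can solve (2.1) with $u^2=v(T-t,\Pi)$ up to the time $\rho:=T\wedge\tau_{1/n}$. The drift of $U_n(T-t,\Pi(t))$ is $w_n-ve_n\le1/n-\ell$, and $U_n(T-\rho,\Pi(\rho))=g_n(\Pi(\rho))$. Hence
$$\mathbb E\Big[g_0(\Pi(\rho))+\int_0^\rho\ell\,dt\Big]\le U_n(T,\pi)+\frac{T+1}n.$$

The pair $(1/n,0)$ need not correspond to an element of $\mathcal U$. While it is selected, speed up the clock by the factor $nu_1^2$, which is at least $1$ for large $n$. On those periods the time-changed process uses the control $u_1$, at a total cost of at most $\eta_0(u_1)T/n$. We obtain a policy that ends by time $T$.

Follow it by the policy of Lemma 3.3(a) and let $n\to\infty$. This gives $V(T+\varepsilon,\pi)\le U(T,\pi)+\varepsilon$ for all $T,\varepsilon>0$. Since $U$ is continuous, $V\le U$. The bounds $0\le V\le U\le g_0$ and Lemma 3.3(b) give the continuous extension of $U$.

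**Step 5: the continuation region.** We first show that if $w(r_0,\pi_0)>0$, then $w(r,\pi_0)>0$ for all $r>r_0$. Choose $\delta>0$ and $\varepsilon\in(0,\lambda^*)$ such that $w_n(r_0,\cdot)>\varepsilon$ on $[\pi_0-\delta,\pi_0+\delta]$ for large $n$. Put $\omega=\boldsymbol\pi/(2\delta)$, take $k>\omega^2\sup_n\nu_n(\varepsilon)$, and let
$$\psi:=\varepsilon\exp(-k(r-r_0))\cos(\omega(\pi-\pi_0)).$$
Suppose that $w_n-\psi$ has a negative minimum on $[r_0,R]\times[\pi_0-\delta,\pi_0+\delta]$. At that point $w_n<\psi\le\varepsilon$ and $w_n''\ge-\omega^2\psi$. Hence $\partial_rw_n>-k\psi=\partial_r\psi$, which is impossible. So $w_n\ge\psi$, and positivity persists in the limit.

Now let $w(r,p)=0$ with $p\le1/2$. Then $w=0$ on $(0,r]\times(0,p]$, so $U(r,\cdot)=g_0$ on $(0,p]$. By (3.1), $-\mathcal Lg_0\le M_0<m^*$ on $(0,p)$. This forces $p\le\alpha_\infty$, so $U(r,p)=g(p)$. If $p=1/2$, the same argument would give $-\mathcal Lg_0\le M_0$ on all of $(0,1)$, which is false. Conversely, $w(r,p)>0$ implies $U(r,p)<g_0(p)\le g(p)$. Together with (b), this proves (c).

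For (d), suppose that $w(r_k,p)\le\lambda<\lambda^*$ along a sequence $r_k\downarrow0$. By (3.1) and (b), $-\mathcal Lg_0\le M(\lambda)<m^*$ on $(0,p)$, and on $(0,1)$ if $p=1/2$. This is false if $p=1/2$ or $\alpha_\infty<p<1/2$. ∎

The existence criterion needs two finer properties of $w$, which are proved in Appendix A.

**Proposition 4.4.** *Let $0\le M_0<m^*$.*

*(a) In $\mathcal C$, the derivative $w'$ is continuous, $\partial_rw$ and $w''$ are locally square integrable, and $\partial_rw=\nu(w)\mathcal Lw$ a.e. For every Lebesgue-null Borel set $N$, the set $\mathcal C\cap\{w\in N\}$ is null.*

*(b) Let $M_\infty<\bar m$ and $q\in(\alpha_\infty,1/2)$. If $\int_0^1\nu(w(r,q))\,dr<\infty$, then there is $\gamma>0$ such that $F(w(r,q))\ge\gamma/r$ for $0<r\le1$.*

### 4.1. Proof of Theorem 4.1

**Case (1).**

**Step 1: verification.** Put $e:=M(w)$ on $\mathcal C$ and $e:=-\mathcal Lg$ on $Q\setminus\mathcal C$. By Proposition 4.3, $U''$ is locally bounded. Off the curves $\pi=A(r)$ and $\pi=1-A(r)$, it is continuous in $\pi$, and $-\mathcal LU=e\le M(w)$.

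Fix any policy. Since $A$ is monotone, $\Pi(t)-A(T-t)$ is a semimartingale, after a modification at countably many times. Its continuous quadratic variation is $\langle\Pi\rangle$, and $d\langle\Pi\rangle$ is equivalent to $dt$. By the occupation formula, the process spends zero time on the first curve, and likewise on the second.

We may therefore mollify $U$ in $\pi$, apply Itô's formula, and pass to the limit by dominated convergence. With $\sigma_k=\tau\wedge(T-1/k)\wedge\tau_{1/k}$, this gives
$$\mathbb E\Big[U(T-\sigma_k,\Pi(\sigma_k))+\int_0^{\sigma_k}\zeta(u)\,dt\Big]=U(T,\pi)+\mathbb E\int_0^{\sigma_k}u^2\big(\eta_\Lambda(u)-e\big)dt,$$
where $e$ is evaluated at $(T-t,\Pi(t))$. Both integrands are nonnegative, and $\sigma_k\uparrow\tau$. Hence
$$J=U(T,\pi)+\mathbb E\big[g(\Pi(\tau))-U(T-\tau,\Pi(\tau))\big]+\mathbb E\int_0^\tau u^2\big(\eta_\Lambda(u)-e\big)dt. \tag{4.8}$$
The last two terms are nonnegative, so $V=U$. Uniqueness follows from Lemma 3.4, and the limit of $A$ from Lemma 3.3(b). This proves (a).

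**Step 2: the conditions (4.1).** A policy is optimal exactly when the last two terms of (4.8) vanish. This is the case under (4.1).

Conversely, suppose that they vanish. The first gives $\tau\ge\tau^*$ and, since $U\le g_0$, also $\Pi(\tau)\notin(\alpha_\infty,1-\alpha_\infty)$. The second shows that $u(t)$ minimizes $\eta_{\Lambda(t)}$ for a.e. $t<\tau$. It remains to exclude $\tau>\tau^*$.

We claim that $\eta_0(u)>e(r,x)$ for all $u\in\mathcal U$ whenever $0<x<A(r)$. Under (A1)(b), the function $-\mathcal Lg$ is strictly increasing and at most $M_0$ on $(0,A(r))$, which gives the claim. Under (A1)(a) we have $e(r,x)=0$. If $\zeta(u)=0$ for some $u$, then using $u$ for the whole time $r$ would cost strictly less than $g(x)$. This contradicts $V(r,x)=g(x)$ and proves the claim.

On $\{\tau>\tau^*\}$ we may assume by symmetry that $\Pi(\tau^*)\le A(T-\tau^*)$. The process $\Pi$ is a Brownian motion run with a strictly increasing clock, so it falls below $\Pi(\tau^*)$ immediately after $\tau^*$. Since $A(T-t)$ is nondecreasing in $t$, the integrand in (4.8) is then positive for a positive length of time. Hence $\tau=\tau^*$ almost surely.

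**Step 3: properties of optimal policies.** Consider an optimal policy with $(T,\pi)\in\mathcal C$. By (3.2), $u^2$ lies between positive constants while $(T-t,\Pi(t))$ stays in a compact subset of $\mathcal C$. By (S2) and Proposition 4.4(a), $\Lambda$ spends zero time at the countably many kinks of $M$. Thus $u^2=\nu(\Lambda)$ a.e., and
$$d\langle\Pi\rangle(t)=\nu\big(w(T-t,\Pi(t))\big)\,\Pi(t)^2(1-\Pi(t))^2\,dt,\qquad t<\tau^*. \tag{4.9}$$
Uniqueness in law follows from (S1). By (S2), the drift of $\Lambda$ is $-\partial_rw+\nu(w)\mathcal Lw=0$. So $\Lambda$ is a local martingale with absolutely continuous quadratic variation. This proves (b).

We record a support property. Let $x(\cdot)$ be a $C^1$ curve on $[0,t_1]$ with $x(0)=\pi$ and $(T-t,x(t))\in\mathcal C$. Then $\Pi$ stays in any given tube around $x(\cdot)$ with positive probability. Indeed, up to its exit from a thin tube, $\Pi-x$ is a martingale under an equivalent measure, by Girsanov's theorem. Its quadratic variation is bounded, and a Brownian motion stays near $0$ over a bounded time interval with positive probability.

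Given $\lambda\in(0,\lambda^*)$, choose a curve that first moves close to $A(T)$, where $w<\lambda$. It then moves to $1/2$ and stays there until $w>\lambda$. Such a curve exists by Proposition 4.3(b)–(d). Therefore
$$\mathbb P\big(\Lambda\text{ takes a value below }\lambda\text{ and later one above }\lambda\text{, before }\tau^*\big)>0. \tag{4.10}$$

**Step 4: necessity of (E1).** Let $N$ be the set of $\lambda\in(0,\lambda^*)$ for which $\eta_\lambda$ has no minimizer. By (3.2), the only possible minimizers away from the kinks of $M$ are $\pm\sqrt{\nu(\lambda)}$. So $N$ is Borel.

Suppose that an optimal policy exists and that $N$ has positive measure. Let $\lambda\in N$ be a density point of $N$. For a Brownian motion started at $\lambda$, the expected fraction of $[0,s]$ spent in $N$ tends to $1$ as $s\downarrow0$. Hence it almost surely spends positive time in $N$ during every interval $[0,s]$.

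By (4.10), with positive probability $\Lambda$ hits $\lambda$ and is not constant afterwards. Applying the Dambis–Dubins–Schwarz theorem from that hitting time, we find that $\int_0^{\tau^*}\mathbf 1_N(\Lambda)\,d\langle\Lambda\rangle>0$ with positive probability. Since $d\langle\Lambda\rangle\ll dt$, the process $\Lambda$ then spends positive time in $N$. This contradicts (4.1).

**Step 5: necessity of (E2).** Suppose that an optimal policy exists, that $M_\infty<\bar m$, and that the integral in (E2) is finite. By Proposition 4.3(b), for $T-t\le1$,
$$u(t)^2\le H(T-t),\qquad H(r):=\nu\big(F^{-1}(2C/r)\big).$$
The substitution $y=2C/r$ shows that $H$ is integrable near $0$. Put $\varepsilon=(1/2-\alpha_\infty)/3$, and choose $\delta<T\wedge1$ with $\int_0^\delta H<\varepsilon^2$.

By the support property, the event $\{\tau^*>T-\delta,\ |\Pi(T-\delta)-1/2|<\varepsilon\}$ has positive probability. Given this event, Doob's inequality shows that with probability at least $15/16$ the process moves by less than $\varepsilon$ during $[T-\delta,\tau^*]$. Then $\Pi(\tau^*)\in(\alpha_\infty,1-\alpha_\infty)$, contradicting (4.1).

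**Step 6: sufficiency.** Assume (E1) and (E2). Let $\rho_k$ be the exit time of $(T-t,\Pi(t))$ from $\{r>1/k,\ w>1/k\}$. By Proposition 4.3(b), the part of this set with $r\le T$ is relatively compact in $\mathcal C$.

By (S1), there are martingales satisfying (4.9) and stopped at $\rho_k$, and their laws are consistent in $k$. Kolmogorov's extension theorem places them on one space, each extending the previous one. They are bounded, so Doob's inequality shows that they converge uniformly. The limit is a continuous martingale $\Pi$ that satisfies (4.9) up to $\lim\rho_k=\tau^*$.

By (E1) and (3.2), there is a Borel map $\hat u:(0,\lambda^*)\to\mathcal U$ such that, for a.e. $\lambda$, the point $\hat u(\lambda)$ minimizes $\eta_\lambda$ and $\hat u(\lambda)^2=\nu(\lambda)$. Put $u(t):=\hat u(\Lambda(t))$. By (S2) and Proposition 4.4(a), $\Lambda$ spends zero time in the exceptional set. So $u(t)$ minimizes $\eta_{\Lambda(t)}$ for a.e. $t<\tau^*$, and (2.1) holds for a Brownian motion on an enlarged space.

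Identity (4.8), applied with $\tau=\rho_k$, gives $\mathbb E\int_0^{\rho_k}\zeta(u)\,dt\le V(T,\pi)$. Since $\zeta(u)\ge M(1)u^2-1$ and $M(1)>0$, it follows that $\mathbb E\int_0^{\tau^*}u^2dt<\infty$. Thus $(u,\tau^*)$ is a policy.

Only the last condition in (4.1) remains. It can fail only if $M_\infty<\bar m$, and only on $\{\tau^*=T\}$. Suppose that it fails with positive probability. On that event there is $q\in(\alpha_\infty,1/2)$ with $\Pi(t)\in[q,1-q]$ for $t$ near $T$. For a.e. such $t$ we have $u(t)^2\ge\nu(w(T-t,q))$. Hence $\int_0^1\nu(w(r,q))\,dr<\infty$ for some such $q$. Proposition 4.4(b) now gives
$$\gamma\int_\gamma^\infty\frac{\nu(F^{-1}(y))}{y^2}\,dy=\int_0^1\nu\big(F^{-1}(\gamma/r)\big)\,dr\le\int_0^1\nu(w(r,q))\,dr<\infty.$$
This contradicts (E2). The policy is therefore optimal, and (c) is proved.

**Case (2).** Here $g_0=V_{M_0}$, so Lemma 3.3(b) with $\lambda=0$ gives the value. Let $V_{M_0}(\pi)<g(\pi)$. If $M_0=0$, no policy is optimal, because $g(\Pi(\tau))>0$ almost surely.

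If $M_0>0$, repeat Steps 1 and 2 with $U=V_{M_0}$, $w=0$, $A\equiv\alpha(M_0)$ and $\mathcal C=\{U<g\}$. They show that a policy is optimal exactly when $\tau=\tau_{\alpha(M_0)}$ and $u(t)$ minimizes $\eta_0$ for a.e. $t<\tau$.

The information needed to leave $(\alpha(M_0),1-\alpha(M_0))$ has finite mean, and it exceeds any constant with positive probability. A bounded set of minimizers therefore cannot guarantee exit by time $T$. If the set is unbounded, use a minimizer with $u^2\ge2^k$ on $[T-2^{-k}T,\,T-2^{-k-1}T)$, for $k\ge0$. The exit then occurs before $T$ almost surely.

**Case (3).** If $\hat c=\infty$, use constant controls with $\zeta(u)\to-\infty$ and $\tau=T$. Otherwise let $\widetilde J$ be the cost computed with $\zeta+\hat c\ge0$. Then
$$J=\widetilde J-\hat c\,\mathbb E[\tau]\ge\widetilde V(T,\pi)-\hat cT,$$
with equality exactly when $\widetilde J=\widetilde V(T,\pi)$ and $\tau=T$ almost surely. Any policy can be prolonged to time $T$ by a constant control with $\zeta(u)+\hat c<\varepsilon$. Since $g$ is concave, this raises $\widetilde J$ by at most $\varepsilon T$. So the lower bound is the value. ∎

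## 5. Discussion and Examples

### 5.1. The cost of the deadline

Let $0<M_0<m^*$. For $p\in(0,1/2)$ put $\Gamma_p=\ln\frac{1-p}p$ and
$$\kappa_p:=\frac18+\frac{\boldsymbol\pi^2}{8\Gamma_p^2},\qquad \psi_p(\pi):=\sqrt{\pi(1-\pi)}\,\cos\Big(\frac{\boldsymbol\pi}{2\Gamma_p}\ln\frac\pi{1-\pi}\Big).$$
Differentiation gives $\mathcal L\psi_p=-\kappa_p\psi_p$. The function $\psi_p$ is positive on $(p,1-p)$ and has simple zeros at the endpoints. Write $A^*=\alpha(M_0)$ for the perpetual threshold.

**Proposition 5.1.** *For every $\pi\in(A^*,1-A^*)$,*
$$\lim_{T\to\infty}\frac1T\ln\big(V(T,\pi)-V_{M_0}(\pi)\big)=-\nu(0)\,\kappa_{A^*}.$$
*Here $\nu(0)$ is the largest limit of $u_k^2$ along minimizing sequences $(u_k)$ for $\eta_0$.*

*Proof.* The upper bound is trivial if $\nu(0)=0$. Otherwise consider, on $[A^*,1-A^*]$,
$$U_2:=V_{M_0}+C\exp(-\nu(0)\kappa_{A^*}r)\,\psi_{A^*}.$$
Concavity of $M$ gives $\mathcal LU_2+M(w_2)=-M_0-w_2/\nu(0)+M(w_2)\le0$. At the endpoints $V=g=U_2$, and for large $C$ we have $g_0\le U_2(0,\cdot)$. Lemma 3.4 gives $V\le U_2$.

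For the lower bound, fix $p>A^*$ with $\pi\in(p,1-p)$, and fix $\varepsilon\in(0,\lambda^*)$. For large $r$ we have $0<w\le\varepsilon$ on $[p,1-p]$. There the function $h:=V-V_{M_0}\ge0$ is $C^{1,2}$ and strictly decreasing in $r$, hence positive. Moreover
$$-\mathcal Lh=M(w)-M_0\ge w/\nu(\varepsilon),\qquad\text{that is,}\qquad \partial_rh\ge\nu(\varepsilon)\mathcal Lh.$$
The maximum principle gives $h\ge\delta\exp(-\nu(\varepsilon)\kappa_pr)\psi_p$ for large $r$ and some $\delta>0$. Now let $\varepsilon\downarrow0$ and $p\downarrow A^*$.

Finally, if $\eta_0(u_k)\to M_0$ and $u_k^2\to v$, then $M(\lambda)\le M_0+\lambda/v$, so $v\le\nu(0)$. Conversely, take $\lambda_k\downarrow0$ and $u_k$ with $\eta_{\lambda_k}(u_k)\le M(\lambda_k)+\lambda_k^2$. Then $\eta_0(u_k)\to M_0$ and $\limsup u_k^{-2}\le M'(0+)$. ∎

### 5.2. When a constant control remains optimal

**Corollary 5.2.** *Let $0\le M_0<m^*$ and $(T,\pi)\in\mathcal C$. The constant control $u$ belongs to an optimal policy if and only if $M_\infty\ge\bar m$ and $u$ minimizes $\eta_\lambda$ for every $\lambda\in(0,\lambda^*)$.*

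*Proof.* Sufficiency follows from (4.1). If $u$ is optimal, then by continuity it minimizes $\eta_{\Lambda(t)}$ for all $t<\tau^*$. By (4.10), it minimizes $\eta_\lambda$ for every $\lambda\in(0,\lambda^*)$. Then $\nu$ is constant, so (E2) forces $M_\infty\ge\bar m$. ∎

For example, take the superquadratic costs of [7], for which $\mathcal U=(0,1]$ and $\zeta(u)\ge\zeta(1)u^2>0$. The control $u\equiv1$ remains optimal under every deadline.

### 5.3. Examples

In these examples $g(\pi)=\pi\wedge(1-\pi)$, so $\bar m=\infty$, and we start in the continuation region.

**Quadratic costs.** Let $\varphi(u)=c_2u^2+c_1u$ on $\mathbb R\setminus\{0\}$, with $0<c_1^2<4c_2c$, as in [3, Section 5.3]. The minimizer of $\eta_\lambda$ is $-2(c+\lambda)/c_1$, and
$$M(\lambda)=c_2-\frac{c_1^2}{4(c+\lambda)}.$$
Here $\lambda^*=\infty$, so an optimal policy exists by Theorem 4.1 and Remark 4.2. The perpetual control $-2c/c_1$ is replaced by $u(t)=-2(c+\Lambda(t))/c_1$. The optimal intensity is thus itself a local martingale.

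**The two existence criteria are independent.** Let $c=1$ and $\varphi(u)=u^4$. Over $u>0$, the function $\eta_\lambda$ is minimized at $(1+\lambda)^{1/4}$. For each control set below $M_0=2$ and $M_\infty=\infty$, so only (E1) matters.

| $\mathcal U$ | Optimal policy for $T=\infty$ | Optimal policy for $T<\infty$ |
|---|---|---|
| $(0,\infty)$ | yes | yes |
| $(1,\infty)$ | no | yes |
| $(0,2)$ | yes | no |
| positive irrationals | no | yes |
| positive rationals | yes | no |

All rows except the third have the same function $M$, and hence the same value function.

**The integral test is needed.** Let $\mathcal U=[1,\infty)$. If $\zeta(u)=2u^2-1$, then $M(\lambda)=(1+\lambda)\wedge2$, $\lambda^*=1$ and $\nu\equiv1$. The point $u=1$ minimizes $\eta_\lambda$ for every $\lambda\le1$, yet (E2) fails and no optimal policy exists.

If instead $\zeta(u)=2u^2-1+u^{-2}$, then $M(\lambda)=2-(1-\lambda)^2/4$ for $\lambda<\lambda^*=1$, and the infimum is attained. Here $\nu=2+F/2$, so (E2) holds and an optimal policy exists.

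## 6. Conclusion

Under a deadline, the rule of [3] survives in a modified form: the observer still minimizes the price of information, but she adds a random shadow price to the cost of time. When the deadline matters and the running cost is nonnegative, existence of an optimal policy is decided by two static conditions.

Some questions remain. Our policies are weak solutions, and we do not know whether the feedback equation always has a strong one. In case (3) we reduce existence to a shifted problem but do not give a static test. Random horizons and non-binary priors are not treated here.

## Appendix A. Proof of Proposition 4.4

We use the approximations from the proof of Proposition 4.3.

(a) On a compact subset of $\mathcal C$, the values of $w_n$ eventually lie in a compact subset of $(0,\lambda^*)$. So $b_n$ lies between two positive constants there. By (4.2) and (4.7), $w_n''$ and $\partial_rw_n$ are bounded in $L^2_{\rm loc}(\mathcal C)$. Hence $w''$ and $\partial_rw$ belong to that space.

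By (4.2), (4.7) and (S3), the functions $w_n'$ converge locally uniformly in $\mathcal C$. Thus $w'$ is continuous. It inherits Harnack's inequality in $\mathcal C\cap\{\pi<1/2\}$, where $w_n'\ge0$.

Suppose that $w'(r_0,\pi_0)=0$ with $A(r_0)<\pi_0<1/2$. Harnack's inequality shows that $w'$ vanishes on each compact subinterval of $(A(r_0),1/2)$ at all times just before $r_0$. By continuity it vanishes there at time $r_0$ too. Then $w(r_0,1/2)=w(r_0,A(r_0)+)=0$, which is false.

So $w'>0$ on the left half of $\mathcal C$, and by symmetry $w'<0$ on the right half. In each time slice, the preimage of a null set is therefore null. Fubini's theorem gives the same in $\mathcal C$.

Passing to the limit in $\partial_re_n=\mathcal Lw_n$ gives $\partial_rM(w)=\mathcal Lw$ in $\mathcal C$, in the sense of distributions. The function $M$ is locally Lipschitz on $(0,\lambda^*)$, and we have just shown that it is differentiable at $w(r,\pi)$ for a.e. $(r,\pi)\in\mathcal C$. The chain rule gives $\partial_rw=\nu(w)\mathcal Lw$ a.e.

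(b) Fix $p\in(\alpha_\infty,q)$ and $0<r_0<r_1\le1$. The rectangle $[r_0,r_1]\times[p,q]$ lies in $\mathcal C$, since $U\le g_0<g$ on it. Put $v_n(r):=\nu_n(w_n(r,q))$, so that $\nu_n(w_n)\le v_n$ on the rectangle. These functions are uniformly bounded on $[r_0,r_1]$, and the reverse Fatou lemma gives
$$\limsup_n\int_{r_0}^{r_1}v_n\,dr\le S:=\int_0^1\nu(w(r,q))\,dr.$$

Let $\omega=\boldsymbol\pi/(q-p)$ and $\chi(\pi)=\sin^2(\omega(\pi-p))$. With $L=4\omega^2$ we have $(\chi')^2\le L\chi$ and $\chi''\ge-L\chi$. Let $k(r)>0$ solve
$$\frac{dk}{dr}=-L(v_nk+k^2),\qquad k(r_0)=f_n(r_0,p).$$
Since $a\le1$,
$$\partial_r(k\chi)\le a\big(\nu_n(w_n)\,k\chi''-(k\chi')^2\big).$$
Thus $k\chi$ is a subsolution of (4.5), with $\nu_n(w_n)$ regarded as a given coefficient. It lies below $f_n$ at $r=r_0$ and at $\pi\in\{p,q\}$. By the maximum principle, $f_n\ge k\chi$ on the rectangle. Evaluating at the midpoint of $[p,q]$ and using monotonicity in $\pi$, we get $f_n(r_1,q)\ge k(r_1)$.

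The function $j=1/k$ solves the linear equation $dj/dr=L(v_nj+1)$. Solving it and letting $n\to\infty$ gives
$$\frac1{F(w(r_1,q))}\le\exp(LS)\Big(\frac1{F(w(r_0,p))}+Lr_1\Big).$$
By Proposition 4.3(d) and Lemma 3.2, $F(w(r_0,p))\to\infty$ as $r_0\downarrow0$. The claim follows with $\gamma=\exp(-LS)/L$. ∎
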